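# An Elementary Complexity Proof for the Butterfly Manifold Harmonic Transform on the Flat Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansions in Laplacian eigenfunctions can be evaluated rapidly by compressing the matrix of eigenfunction values with a butterfly factorization. Beckman, Potter, and O'Neil showed that on the flat periodic square, at a fixed tolerance for each compressed block, their factorization for $m$ eigenfunctions and $n$ points costs $O(n+m^{5/3})$ to store and apply. We give a short, self-contained proof of this theorem which uses neither Bessel functions nor Weyl's law. The block ranks are bounded by multiplying two Taylor polynomials, and the total cost by counting columns. The proof covers all $m$ and $n$ and arbitrary points, with constants that are polylogarithmic in the inverse tolerance.

## 1. Introduction

The fast Fourier transform and its nonuniform variants [3] owe their speed to explicit formulas for the eigenfunctions of a periodic box. No such formulas exist on a general surface $\mathcal M$. There one has only the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of the Laplace–Beltrami operator and computed values of its eigenfunctions $\varphi_k$. The *manifold harmonic transform* (MHT) is the map from coefficients $c_k$ to the values

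$$
f(\mathbf x_j)=\sum_{k=1}^m c_k\,\varphi_k(\mathbf x_j),\qquad j=1,\dots,n,
$$

that is, multiplication by the $n\times m$ matrix $\Phi_{jk}=\varphi_k(\mathbf x_j)$.

Beckman, Potter, and O'Neil [1] compress $\Phi$ with a butterfly factorization [5, 6], grouping rows by location and columns by eigenvalue. They call the result the BF-MHT. Their main theorem [1, Theorem 5.8] states that on the flat torus it costs $O(n+m^{5/3})$ to store and apply, at a fixed block tolerance.

The proof in [1], which is the only one we know of, views each block as the Fourier kernel between a disk and an annulus. It expands the kernel by the Jacobi–Anger formula. It then computes the Chebyshev coefficients of each Bessel function, using Neumann's addition formula and an integral identity for Bessel products, and estimates the resulting series [1, Lemmas 5.2, 5.4, 5.5 and Theorem 5.6]. Finally, it appeals to Weyl's law for the number of columns in each block.

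In this work we keep the reduction to an annulus from [1], together with the observation that the cost peaks one third of the way through the factorization. We replace the rest by two elementary steps.

- We write the kernel as a product of two exponentials and truncate the Taylor series of each. This directly gives the separated form used in [1], namely radial polynomials times angular Fourier modes. Taylor truncation is a standard tool in butterfly analysis; see Ying [9, Theorem 2.1] and Candès, Demanet, and Ying [2, Theorem 3.1]. Those arguments expand only the slowly varying factor on a pair of boxes, whereas we also expand the oscillatory one.
- We bound the *sum* of the ranks along a block row by the number $m$ of columns. This removes any need to know how many eigenvalues lie in an individual interval.

Section 2 fixes the factorization and its cost, and Section 3 contains the whole proof. Section 4, which the main theorem does not need, shows that the same product also yields the auxiliary rank bound [1, Theorem 5.6] with exactly the constants stated there.

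**Notation.** For index sets $\tau$ and $\nu$, the submatrix with those rows and columns is $\Phi(\tau,\nu)$. A colon stands for all indices, and $|\tau|$ is the cardinality of $\tau$. Logarithms are natural, and $0<\varepsilon<1$ throughout.

## 2. The butterfly factorization

Let $\mathcal M=[-\pi,\pi]^2$ with periodic boundary conditions. List $\mathbb Z^2$ as $\boldsymbol\omega_1,\boldsymbol\omega_2,\dots$ in order of nondecreasing length, breaking ties arbitrarily. Then

$$
\lambda_k=\|\boldsymbol\omega_k\|^2,\qquad \Phi_{jk}=e^{i\boldsymbol\omega_k\cdot\mathbf x_j}.
$$

We measure ranks in the uniform norm, as in [1, Definition 5.1].

**Definition 2.1.** The *$\varepsilon$-rank* of a kernel $K(\mathbf x,\boldsymbol\omega)$ is the least $r$ such that $K$ is everywhere within $\varepsilon$ of a sum of $r$ products $u(\mathbf x)v(\boldsymbol\omega)$. A matrix is regarded as a kernel on its row and column indices.

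The $\varepsilon$-rank does not increase when the variables are restricted, and it is unchanged when columns are multiplied by numbers of modulus one. For a matrix it is at most the number of columns.

We use the trees of [1, Theorem 5.8]. Put $L=\lceil\log_4m\rceil$, so that $m\le4^L<4m$. At level $\ell=0,\dots,L$, divide $\mathcal M$ into $4^\ell$ equal squares and $[0,\lambda_m]$ into $4^{L-\ell}$ equal intervals, assigning boundary points so that the partitions are nested. Each square determines a set $\tau$ of rows, and each interval a set $\nu$ of columns. Thus every level partitions $\Phi$ into $4^L$ blocks $\Phi(\tau,\nu)$, some of which may be empty.

The algorithm first factors the blocks of level $0$ as $\Phi(:,\nu)\approx U_{:\nu}V_{:\nu}^*$. For a block at level $\ell\ge1$, let $p$ be the parent of $\tau$ and let $\nu_1,\dots,\nu_4$ be the children of $\nu$. The algorithm computes

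$$
\begin{bmatrix}U_{p\nu_1}(\tau,:)&\cdots&U_{p\nu_4}(\tau,:)\end{bmatrix}\approx U_{\tau\nu}R_{\tau\nu}^* .
$$

Writing $r(\tau,\nu)$ for the rank retained for a block, the stored matrices are as follows.

| Matrix | One for each block at | Size |
|---|---|---|
| row basis $V_{:\nu}$ | level $0$ | $\lvert\nu\rvert\times r(:,\nu)$ |
| transfer matrix $R_{\tau\nu}$ | levels $1,\dots,L$ | $\big(\sum_{q=1}^4 r(p,\nu_q)\big)\times r(\tau,\nu)$ |
| column basis $U_{\tau:}$ | level $L$ | $\lvert\tau\rvert\times r(\tau,:)$ |

A matrix-vector product uses each stored entry in one multiplication and at most one addition. In [1, Sections 2 and 5], the cost at tolerance $\varepsilon$ is counted by taking $r(\tau,\nu)$ to be the $\varepsilon$-rank of the block. We follow this convention, and need only

$$
r(\tau,\nu)\le\text{the }\varepsilon\text{-rank of }\Phi(\tau,\nu).\tag{2.1}
$$

**Remark 2.2.** The recursion does satisfy (2.1) when it is carried out with singular value decompositions. Let $A$ be the matrix to be factored for the block $(\tau,\nu)$. Keep the fewest singular triples that give Frobenius error at most $\varepsilon\sqrt{|\tau||\nu|}$, and use the right singular vectors as the right factor. By induction on the level, $A=\Phi(\tau,\nu)W$ for some $W$ with orthonormal columns. If $B$ is entrywise within $\varepsilon$ of $\Phi(\tau,\nu)$, then $BW$ approximates $A$ to the required accuracy. By the Eckart–Young theorem, at most $\operatorname{rank}B$ triples are kept. See [4, 7] for error analyses of this kind.

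## 3. Rank and complexity analysis

We first bound the rank of the Fourier kernel between a disk and an annulus of any width.

**Theorem 3.1.** *Let $0\le a\le b$ and $R>0$. For $\|\mathbf x\|\le R$ and $a\le\|\boldsymbol\omega\|\le b$, the kernel $e^{i\boldsymbol\omega\cdot\mathbf x}$ has $\varepsilon$-rank at most $3PN$, where*

$$
P=\Big\lceil \tfrac e2(b-a)R+\log\tfrac3\varepsilon\Big\rceil,\qquad
N=\Big\lceil ebR+\log\tfrac3\varepsilon\Big\rceil .
$$

*Proof.* Write $\boldsymbol\omega=\rho(\cos\alpha,\sin\alpha)$, and put $t=\mathbf x\cdot(\cos\alpha,\sin\alpha)$ and $\mu=(a+b)/2$. Then

$$
e^{i\boldsymbol\omega\cdot\mathbf x}=e^{i\mu t}\,e^{i(\rho-\mu)t},\qquad
|\mu t|\le bR,\quad |(\rho-\mu)t|\le\tfrac12(b-a)R.\tag{3.1}
$$

Let $F(s)$ and $G(s)$ be the sums of the first $N$ and the first $P$ terms of the Taylor series of $e^{is}$. For real $s$,

$$
|e^{is}-F(s)|\le\frac{|s|^N}{N!}=e^{-N}\frac{(e|s|)^N}{N!}\le e^{e|s|-N},
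$$

and the same holds for $G$ with $P$ in place of $N$. So $F(\mu t)$ and $G((\rho-\mu)t)$ are within $\varepsilon/3$ of the two factors in (3.1). Those factors have modulus one, so the product $F(\mu t)\,G((\rho-\mu)t)$ is within $(1+\varepsilon/3)^2-1\le\varepsilon$ of the kernel.

This product is a linear combination of the functions $(\rho-\mu)^j\,t^jF(\mu t)$ with $0\le j<P$. Here $t^jF(\mu t)$ is a trigonometric polynomial in $\alpha$ of degree less than $N+j$, with coefficients that depend only on $\mathbf x$. The product is therefore a sum of terms $u_{jk}(\mathbf x)\,(\rho-\mu)^je^{ik\alpha}$ with $|k|<N+j$. Their number is

$$
\sum_{j=0}^{P-1}(2N+2j-1)=P(2N+P-2),\tag{3.2}
$$

which is at most $3PN$ because $P\le N$. ∎

We can now prove the main theorem of [1].

**Theorem 3.2.** *Let $\mathcal M=[-\pi,\pi]^2$ be the flat torus, and put $C=3\lceil e\pi+\log(3/\varepsilon)\rceil^2$. For the first $m$ eigenfunctions and any $n$ points, the BF-MHT of Section 2 with block tolerance $\varepsilon$ has at most*

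$$
Cn+28\,C^2(4m)^{5/3}
$$

*stored entries. In particular, for fixed $\varepsilon$ it costs $O(n+m^{5/3})$ to store and apply.*

*Proof.* The square $[-2^{L-1},2^{L-1}]^2$ contains at least $4^L\ge m$ lattice points, so $\lambda_m\le4^L/2$.

Consider a block at level $\ell$. Its points lie in a disk of radius $R=\sqrt2\,\pi2^{-\ell}$. We may center this disk at the origin, since a translation multiplies each column by a number of modulus one. Its eigenvalues lie in an interval $[a^2,b^2]$ with $b^2\le4^L/2$ and $(b-a)^2\le b^2-a^2\le4^\ell/2$. Hence $bR\le\pi2^{L-\ell}$ and $(b-a)R\le\pi$, and Theorem 3.1 and (2.1) give

$$
r(\tau,\nu)\le r_\ell:=C\,2^{L-\ell}.\tag{3.3}
$$

Let $S_\ell$ be the sum of the ranks of all blocks at level $\ell$. There are $4^L$ blocks, so $S_\ell\le4^Lr_\ell$. Also $r(\tau,\nu)\le|\nu|$, so the ranks in each of the $4^\ell$ block rows sum to at most $m\le4^L$. Thus

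$$
S_\ell\le4^L\min(4^\ell,r_\ell).\tag{3.4}
$$

The transfer matrices at level $\ell$ have $S_\ell$ columns in all, and each has at most $4r_{\ell-1}=8r_\ell$ rows. The total number of entries in the transfer matrices is therefore at most

$$
\sum_{\ell=1}^L8r_\ell S_\ell
\le8C^2\,4^L\sum_{\ell=1}^L\min\big(2^{L+\ell},4^{L-\ell}\big)
\le8C^2\,4^L\Big(2+\frac43\Big)4^{2L/3}
\le27\,C^2\,4^{5L/3}.
$$

Here we summed the first geometric sequence over $\ell\le L/3$ and the second over $\ell>L/3$.

The row bases have at most $mr_0\le C\,4^{3L/2}$ entries, and the column bases at most $nr_L=Cn$. Adding the three contributions and using $4^L<4m$ gives the storage bound. A matrix-vector product uses each entry once and visits $O(m\log m)$ blocks, so it also costs $O(n+m^{5/3})$. ∎

**Remark 3.3.** In place of (3.4), the proof in [1] uses the estimate $|\nu|=O(4^\ell)$ for each interval at level $\ell$. Weyl's law does not give this for short intervals. At level $0$ it fails to hold uniformly, because the eigenvalue $5^j$ has multiplicity $4(j+1)$. Summing along a block row avoids the issue.

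## 4. Explicit constants for a narrow annulus

When $(b-a)R<1$, Theorem 3.1 already gives the bound of [1, Theorem 5.6] up to an absolute factor. To obtain the stated constants, we keep the product (3.1) and use Chebyshev interpolants in place of Taylor polynomials.

**Corollary 4.1.** *If $(b-a)R<1$, the kernel of Theorem 3.1 has $\varepsilon$-rank at most*

$$
\Big\lceil\tfrac52+\log(\varepsilon^{-4})\Big\rceil\cdot\Big\lceil\tfrac e2bR+\log(\varepsilon^{-1})\Big\rceil .
$$

*Proof.* Put $\eta=\log(1/\varepsilon)$ and $M=\lceil ebR/2+\eta\rceil\ge1$.

If $|h^{(N)}|\le1$ on $[-z,z]$, the polynomial of degree less than $N$ that interpolates $h$ at the $N$ Chebyshev nodes has error at most $2(z/2)^N/N!$ on that interval [8, Chapters 6 and 8]. The bound extends to complex-valued $h$ by applying it to $\operatorname{Re}(e^{i\theta}h)$ for every $\theta$.

For any $N,P\ge1$, let $F$ and $G$ be such interpolants of $e^{is}$, with $N$ nodes on $[-bR,bR]$ and $P$ nodes on $[-\frac12,\frac12]$. (If $b=0$, take $F=1$.) Using $N!\ge e(N/e)^N$ and $y\le e^{y-1}$, their errors satisfy

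$$
\delta_1\le\frac2e\Big(\frac{ebR}{2N}\Big)^N\le\frac2e\,e^{ebR/2-N}\le\frac2e\,e^{M-N}\varepsilon,
\qquad
\delta_2\le\frac{2\cdot4^{-P}}{P!}.
$$

The count (3.2) depends only on the degrees of $F$ and $G$. So the $\varepsilon$-rank is at most $P(2N+P-2)$ whenever

$$
\delta_1(1+\delta_2)+\delta_2\le\varepsilon.\tag{4.1}
$$

If $\eta\le\frac18$, then $\varepsilon\ge\frac78$. Take $N=M+1$ and $P=1$. Then $\delta_1\le\frac27\varepsilon$ and $\delta_2\le\frac12\le\frac47\varepsilon$, so (4.1) holds. The rank is at most $2M+1\le3M\le\lceil\frac52+4\eta\rceil M$.

If $\eta>\frac18$, take $N=M$ and $P=\lceil\eta+\frac78\rceil$, so that $2\le P\le M+1\le2M$. Then $\delta_1\le\frac34\varepsilon$ and

$$
\delta_2\le\frac{e^{2-P}}{16}\le\min\Big(\frac1{16},\frac\varepsilon5\Big),
$$

since $e^{9/8}<\frac{16}5$. Thus (4.1) follows from $\frac34\cdot\frac{17}{16}+\frac15<1$. The rank is at most

$$
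2PM+P(P-2)\le2PM+2M(P-2)=4(P-1)M.
$$

The integer $4(P-1)$ is less than $4\eta+\frac72$, and hence at most $\lceil\frac52+4\eta\rceil$. ∎

## 5. Discussion

We have derived the $O(n+m^{5/3})$ cost of the BF-MHT on the flat torus from Taylor's theorem and two geometric sums. The geometry enters only through the rank bound (3.3), and the counting that follows applies to any matrix with trees of the same shape.

For example, suppose that the ranks at level $\ell$ are $O(2^{\gamma(L-\ell)})$ for a fixed $0<\gamma<2$. Splitting the sum at $\ell=\gamma L/(2+\gamma)$ then gives the cost $O(n+m^{1+2\gamma/(2+\gamma)})$. The value $\gamma=2/3$, observed empirically in [1] at moderate sizes, gives the conditional exponent $3/2$ of [1, Lemma 5.9].

The extension to general surfaces conjectured in [1] is not proved here. The argument above shows that it would follow from (3.3) alone, with no separate estimate for the number of eigenvalues in short intervals.
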